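# A Short Convergence Proof for Noise-Tolerant Gradient Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lou, Sun and Nocedal showed that a gradient projection method with a relaxed Armijo line search reaches a neighborhood of stationarity when the errors in the function and gradient are bounded. This paper gives a short proof of their theorem, including its explicit constant. The line search is analyzed entirely in terms of the noisy stationarity measure, and a single inequality then transfers the conclusion to the exact measure. The argument yields a smaller neighborhood under weaker conditions on the parameters. It also covers a parameter range in which a steplength bound used in the original proof fails.

## 1. Introduction

A backtracking line search can break down when function values contain errors, because the errors can hide the decrease made by a short step. Berahas, Byrd and Nocedal [1] addressed this difficulty by adding a margin, proportional to the noise level, to the Armijo condition. The device has since been analyzed further for unconstrained problems [2, 3] and for sequential quadratic programming [7, 8]. These analyses share a pattern that we also follow: away from stationarity, short steps pass the relaxed test, so the accepted steplength cannot be small.

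Lou, Sun and Nocedal [6, §6] treated gradient projection onto a closed convex set. They proved that the limit inferior of a stationarity measure is at most an explicit constant determined by the noise bounds and the parameters of the method. Their proof, the only one we know of, has three main components:

1. A comparison of the exact and noisy measures, with a factor that depends on a noise-to-signal ratio $\gamma_k$. It is obtained by estimating three cross terms separately.
2. A steplength analysis that carries a rational function of $\gamma_k$ through the Armijo condition.
3. A division of the iterations into two classes according to the size of $\gamma_k$, with a descent estimate for each class.

### 1.1. Contributions of the Paper

We show that the ratio $\gamma_k$, and the calculations that come with it, can be dropped. The algorithm sees only the noisy measure $\tilde s_k$, so we bound that quantity first. Whenever $\tilde s_k$ is above a fixed threshold $\tau$, the objective decreases by at least a fixed multiple of $\tilde s_k-\tau$. No descent estimate is needed at the other iterations. The exact measure $s_k$ enters only at the end, through the inequality
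$$
s_k\le 2\tilde s_k+2\alpha_0\epsilon_g^2, \tag{1.1}
$$
where $\alpha_0$ is the projection steplength and $\epsilon_g$ bounds the gradient error.

Bounding a noisy measure first and converting afterwards is a known strategy. Ghadimi, Lan and Zhang [5] use it for stochastic projected gradient methods with prescribed steplengths. Their measure is the squared norm of the projected gradient, for which the conversion follows from nonexpansiveness of the projection. The measure in [6] is an inner product that this squared norm does not bound from above, so we prove (1.1) directly.

### 1.2. Organization of the Paper

Section 2 describes the method. Section 3 states the assumptions and contains the whole proof, with the theorem of [6] appearing as Corollary 3.4. Section 4 offers some closing comments.

## 2. The Line Search Gradient Projection Method

The problem is to minimize a smooth function $f$ over a closed convex set $\Omega\subseteq\mathbb R^n$. We write $g=\nabla f$, and we let $\tilde f$ and $\tilde g$ be the available approximations to $f$ and $g$. A subscript $k$ indicates evaluation at the iterate $x_k$. Norms are Euclidean, and $P_\Omega$ is the projection onto $\Omega$.

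**Algorithm 1 (GP-LS [6]).** Choose $x_0\in\Omega$, constants $\rho,c\in(0,1)$ and $\alpha_0>0$, and a margin $\epsilon_A>0$. For $k=0,1,2,\dots$:

1. Form the direction $\tilde p_k=P_\Omega[x_k-\alpha_0\tilde g_k]-x_k$.
2. Let $\beta_k$ be the first number $\beta$ in the list $1,\rho,\rho^2,\dots$ for which
$$
\tilde f(x_k+\beta\tilde p_k)\le\tilde f(x_k)+c\beta\,\tilde g_k^T\tilde p_k+2\epsilon_A. \tag{2.1}
$$
3. Set $x_{k+1}=x_k+\beta_k\tilde p_k$.

Since $\Omega$ is convex and $\beta\le 1$, all trial points lie in $\Omega$.

## 3. Convergence Analysis

We work under the hypotheses of [6].

**Assumption A.** The set $\Omega$ is closed, convex and nonempty, and $f$ is bounded below on it.

**Assumption B.** The function $f$ is continuously differentiable on $\Omega$, and $g$ is Lipschitz continuous there with constant $L>0$.

**Assumption C.** There are constants $\epsilon_b,\epsilon_g>0$ such that every evaluation at a point $x\in\Omega$ satisfies
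$$
|\tilde f(x)-f(x)|\le\epsilon_b,\qquad \|\tilde g(x)-g(x)\|\le\epsilon_g .
$$

In [6], the condition on $f$ in Assumption A is written as $f(x)>-\infty$ and is used to exclude $f(x_k)\to-\infty$. It has to be read as boundedness below. Otherwise the function $f(x)=Mx$ on $\mathbb R$, with $M$ large, would contradict the theorem.

Only two textbook facts are needed. The first follows by integrating $g$ along a segment and using Assumption B:
$$
f(y)\le f(x)+g(x)^T(y-x)+\tfrac L2\|y-x\|^2,\qquad x,y\in\Omega. \tag{3.1}
$$
The second is the optimality condition for a projection.

**Lemma 3.1** ([4, Appendix B, Prop. 1.1.9]). *If $z\in\mathbb R^n$ and $y\in\Omega$, then $(z-P_\Omega[z])^T(y-P_\Omega[z])\le0$.*

Let $p_k=P_\Omega[x_k-\alpha_0g_k]-x_k$ be the direction that the exact gradient would produce. The stationarity measure of [6] and its noisy version are
$$
s_k:=-p_k^Tg_k,\qquad \tilde s_k:=-\tilde p_k^T\tilde g_k .
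$$
The next lemma contains all that we need to know about them. Its first two inequalities are standard and are also used in [5, 6]. They show that both measures are nonnegative, so that $s_k=|p_k^Tg_k|$.

**Lemma 3.2.** *Under Assumptions A–C, every iterate satisfies*
$$
\|\tilde p_k\|^2\le\alpha_0\tilde s_k,\qquad \|p_k\|^2\le\alpha_0 s_k,\qquad s_k\le2\tilde s_k+2\alpha_0\epsilon_g^2 .
$$

*Proof.* We omit the index $k$. If $x+d\in\Omega$, then Lemma 3.1 with $z=x-\alpha_0\tilde g$ and $y=x+d$ reads
$$
-\alpha_0\tilde g^Td\le\alpha_0\tilde s+\tilde p^Td-\|\tilde p\|^2. \tag{3.2}
$$
The choice $d=0$ gives the first inequality. The same argument with $g$ in place of $\tilde g$ gives the second.

Now take $d=p$ in (3.2) and add $\alpha_0(\tilde g-g)^Tp$ to both sides. Applying $u^Tp\le\|u\|^2+\frac14\|p\|^2$ to $u=\tilde p$ and to $u=\alpha_0(\tilde g-g)$, we obtain
$$
\alpha_0s\;\le\;\alpha_0\tilde s+\tilde p^Tp-\|\tilde p\|^2+\alpha_0(\tilde g-g)^Tp\;\le\;\alpha_0\tilde s+\alpha_0^2\epsilon_g^2+\tfrac12\|p\|^2 .
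$$
Since $\|p\|^2\le\alpha_0s$, the third inequality follows. ∎

This brings us to the main result.

**Theorem 3.3.** *Let Assumptions A–C hold, let $c<\frac12$ and $\epsilon_A>\epsilon_b$, and define*
$$
\tau:=\max\left\{\frac{4\alpha_0\epsilon_g^2}{(1-2c)^2},\ \frac{2\alpha_0L(\epsilon_A+\epsilon_b)}{c}\right\}. \tag{3.3}
$$
*Then every line search in Algorithm 1 terminates, and*
$$
\liminf_{k\to\infty}|p_k^Tg_k|\le2\tau+2\alpha_0\epsilon_g^2 .
$$

*Proof.* By Assumption C, the test (2.1) is passed whenever
$$
f(x_k+\beta\tilde p_k)-f(x_k)+c\beta\tilde s_k\le2(\epsilon_A-\epsilon_b). \tag{3.4}
$$
The left side tends to zero with $\beta$ and the right side is positive, so the line search terminates. By Lemma 3.2, it remains to show that $\liminf_k\tilde s_k\le\tau$.

Consider an iteration with $\tilde s_k\ge\tau$. Lemma 3.2 and the first entry in (3.3) give
$$
\epsilon_g\|\tilde p_k\|\le\epsilon_g\sqrt{\alpha_0\tilde s_k}\le(\tfrac12-c)\tilde s_k .
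$$
If $0<\beta\le\min\{1,1/(\alpha_0L)\}$, Lemma 3.2 also gives $\beta L\|\tilde p_k\|^2\le\tilde s_k$. Hence, by (3.1),
$$
f(x_k+\beta\tilde p_k)-f(x_k)\le\beta\left(-\tilde s_k+\epsilon_g\|\tilde p_k\|+\tfrac12\beta L\|\tilde p_k\|^2\right)\le-c\beta\tilde s_k. \tag{3.5}
$$
Every such $\beta$ satisfies (3.4). Thus only trial steplengths larger than $1/(\alpha_0L)$ can be rejected, and
$$
\beta_k\ge\min\{1,\rho/(\alpha_0L)\}. \tag{3.6}
$$
Moreover,
$$
f(x_{k+1})\le f(x_k)-c\beta_k(\tilde s_k-\tau). \tag{3.7}
$$
If $\beta_k\le1/(\alpha_0L)$, this follows from (3.5). Otherwise, (2.1) and Assumption C give $f(x_{k+1})\le f(x_k)-c\beta_k\tilde s_k+2(\epsilon_A+\epsilon_b)$, and the second entry in (3.3) gives $2(\epsilon_A+\epsilon_b)\le c\tau/(\alpha_0L)\le c\beta_k\tau$.

If $\liminf_k\tilde s_k>\tau$, then by (3.6) and (3.7) the objective decreases by at least a fixed positive amount at every sufficiently late iteration. This contradicts Assumption A. ∎

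To recover the theorem of Lou, Sun and Nocedal, we only have to compare constants.

**Corollary 3.4** (the main theorem of [6]). *Let Assumptions A–C hold, and let $\alpha_0+2c<1$ and $\epsilon_A>\epsilon_b$. Define*
$$
\gamma^2:=\frac{(1-2c-\alpha_0)(1-\alpha_0)}{(1-2c-\alpha_0)(3\alpha_0+1)+2},\qquad
\kappa:=\frac12-\frac{\alpha_0}2-\left(\frac{3\alpha_0}2+\frac12\right)\gamma^2 .
$$
*Then the iterates of Algorithm 1 satisfy*
$$
\liminf_{k\to\infty}|p_k^Tg_k|\le\bar\epsilon:=\frac{\epsilon_g^2}{\gamma^2}+\frac{2\alpha_0L}{c\rho\kappa}(\epsilon_A+\epsilon_b).
$$

*Proof.* Put $\delta=1-2c-\alpha_0>0$. Since $(1-2c)^2=(\alpha_0+\delta)^2\ge4\alpha_0\delta$, we have
$$
\frac1{\gamma^2}=\frac{3\alpha_0+1+2/\delta}{1-\alpha_0}>2\alpha_0+\frac2\delta\ge2\alpha_0+\frac{8\alpha_0}{(1-2c)^2}.
$$
The equality above also shows that $(3\alpha_0+1)\gamma^2<1-\alpha_0$, so $0<\rho\kappa<\frac12$. Therefore
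$$
\bar\epsilon>2\alpha_0\epsilon_g^2+\frac{8\alpha_0\epsilon_g^2}{(1-2c)^2}+\frac{4\alpha_0L(\epsilon_A+\epsilon_b)}{c}\ge2\alpha_0\epsilon_g^2+2\tau .
$$
Theorem 3.3 applies because $c<\frac12$. ∎

**Remark 3.5.** The proof in [6] uses the bound $\beta_k\ge\rho/(\alpha_0L)$ at iterations where the noise is relatively small. Since $\beta_k\le1$, that bound cannot hold when $\alpha_0L<\rho$. One can restore it by enlarging $L$, but this also enlarges $\bar\epsilon$. The proof of (3.7) avoids the loss, because an accepted step with $\beta_k\le1/(\alpha_0L)$ decreases $f$ by (3.5) regardless of the errors in $\tilde f$. Thus the constant stated in [6] is valid in this range too.

## 4. Final Remarks

The simplification comes from following the quantity that the line search actually tests and passing to the exact measure only once. The proof also shows that some features of the original statement belong to its derivation and not to the method. The condition $\alpha_0+2c<1$ can be weakened to $c<\frac12$, with $\alpha_0>0$ arbitrary. The backtracking factor $\rho$ affects the guaranteed decrease per iteration through (3.6), but it does not enter the bound on the neighborhood.

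Like the theorem in [6], these results concern bounded errors and fixed values of $\alpha_0$ and $\epsilon_A$. We have not analyzed the self-calibrated line search proposed in that paper.
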